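# Successive Model Correction for Unconstrained Optimization with Unknown Hessian Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's successive element correction algorithm needs a symmetrically consistent partition of the Hessian into $p$ groups. Using two gradients per iteration, it has r-order at least $\tau_p$, the positive root of $t^p-t^{p-1}-1=0$. Under the same assumptions, a Lipschitz Hessian that is nonsingular at the solution, we give a locally convergent algorithm that is told nothing about the Hessian. It makes $k$ iterations with $k+O(k^{2/3})$ gradients and has q-order at least $\tau_{\rho+1}$. The index $\rho\le p$ accounts for all polynomial relations among the elements of the Hessian, and it can be small for dense problems. We also prove that, in the worst case over all dimensions, no deterministic or randomized method has a higher r-order per evaluation for a given $\rho$. For $p\ne2$, the order $\tau_{p+1}$ is likewise optimal in the worst case over patterns with $p$ groups, even if the pattern is known. The results are asymptotic, assume exact arithmetic, and count only evaluations.

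**Key Words.** unconstrained optimization, sparsity, unknown structure, secant method, optimal order.

**AMS(MOS) subject classification.** 65K10, 65H10, 65Y20

## 1. Introduction.

We study the local solution of

$$\min_{x\in D} f(x),\tag{1.1}$$

where $D\subset R^n$ is open and convex, and only the gradient $g=\nabla f$ can be evaluated. Norms are Euclidean for vectors and spectral for matrices, and $\mathbb S^n$ is the space of symmetric matrices. We assume throughout that the Hessian $H$ exists and satisfies

$$\|H(x)-H(y)\|\le\alpha\|x-y\|,\qquad x,y\in D,\tag{1.2}$$

and that there is an $x^*\in D$ with

$$g(x^*)=0,\qquad H^*=H(x^*)\ \text{nonsingular}.\tag{1.3}$$

Let $\tau_m$ be the positive root of $t^m-t^{m-1}-1=0$, so that $2=\tau_1>\tau_2>\dots>1$.

When the positions $M$ of the structural nonzeros of $H$ are known, several columns can be estimated from one gradient difference. This idea of Curtis, Powell and Reid [5] was developed for Hessians by Powell and Toint [19] and by Coleman and Moré [4]. A partition of the columns into groups $c_1,\dots,c_p$ is *symmetrically consistent* if, for each $(i,j)\in M$, either column $j$ is the only one of its group with a nonzero in row $i$, or the same holds with $i$ and $j$ exchanged.

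Li's CM-element correction (CMEC) algorithm [12] corrects one such group per iteration, at a cost of two gradients. Under (1.2) and (1.3), with good initial data and suitable difference steps, it converges q-superlinearly and $p$-step q-quadratically, with r-order at least $\tau_p$ [12, Theorems 3.1 and 3.2]. This gives order $\tau_p^{1/2}$ per evaluation. One can do better by reusing each difference Hessian for $s$ steps, as in Shamanskii's method (see Brent [2]), which gives $(s+1)^{1/(p+s)}$.

For full matrices, the sequential secant method has r-order at least $\tau_{n+1}$ per evaluation if its points stay in general position [18, 10]. Gragg and Stewart [8] and Martínez [13] gave safeguards against degenerate steps. Fletcher, Grothey and Leyffer [6] fitted sparse matrices to several past steps. More recently, Kumada, Marumo and Takeda [11] obtained order $\tau_n$ per iteration, globally for strongly convex problems, using exact generalized eigenpairs of the Hessian. Mokhtari and Patitucci [14] used cyclic probing of a known pattern to obtain global complexity bounds for convex problems. The recovery of a matrix of known structure from matrix-vector products is studied in [3, 9, 15].

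In these works, the structure to be exploited is supplied by the user. We show that it need not be, and that it need not be sparsity. A *real algebraic set* is the set of common zeros of finitely many real polynomials.

**DEFINITION 1.1.** *The index $\rho$ of $f$ at $x^*$ is the least $m\ge1$ for which there are a real algebraic set $\mathcal V\subset\mathbb S^n$, a matrix $V\in R^{n\times m}$ and a constant $K>0$ such that $H(x)\in\mathcal V$ for all $x$ near $x^*$, and*

$$\|B-H^*\|\le K\|(B-H^*)V\|\quad\text{for all } B\in\mathcal V \text{ near } H^*.\tag{1.4}$$

For a fixed $A\in\mathbb S^n$ and a subspace $\mathcal L\subset\mathbb S^n$, the definition gives the following rule:

$$\text{if } H(x)\in A+\mathcal L \text{ near } x^* \text{ and } E\mapsto EV \text{ is injective on }\mathcal L,\text{ then }\rho\le m.\tag{1.5}$$

Taking $V=I$ shows that $\rho\le n$. Given a symmetrically consistent partition, take the columns of $V$ to be $\sum_{j\in c_l}e_j$. Every structural nonzero of a symmetric $E$ with pattern $M$ is then an element of $EV$. Hence

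$$\rho\le p.\tag{1.6}$$

We prove two results.

* One algorithm, whose only inputs are $g$ and a starting point near $x^*$, has q-order at least $\tau_{\rho+1}$ on every problem satisfying (1.2) and (1.3). Its average cost per iteration tends to one gradient.
* In the worst case over dimensions and problems with $\rho\le m$, no method has r-order above $\tau_{m+1}$ per evaluation, even if it is randomized and knows the structure. For $m\ne2$, this already holds on one sparsity pattern with $m$ groups.

The recurrence behind $\tau_{\rho+1}$ is that of the classical secant method. What is new, to our knowledge, is that this order is attained for unknown algebraic structure, together with the exact lower bound. We borrow three further ideas: fitting a combination of basis matrices to a few products [3], making polynomial relations linear by passing to monomials [17], and discarding hypotheses from a list when they fail [7].

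Section 2 presents the method and its properties, and Section 3 its local convergence. Section 4 proves the lower bound. Section 5 gives problems with small index.

## 2. The model correction method and its properties.

Let $\Delta(x,\eta)$ be the symmetric part of the matrix with columns $(g(x+\eta e_i)-g(x))/\eta$. It costs $n$ evaluations when $g(x)$ is known, and (1.2) gives

$$\|\Delta(x,\eta)-H(x)\|\le\alpha\sqrt n\,\eta/2.\tag{2.1}$$

The Hessian at an old iterate is a poor approximation to $H^*$. However, it satisfies the equations of $\mathcal V$ exactly, and (2.1) lets us recompute it as accurately as we wish. The method therefore takes the structure from old iterates and the current values from recent secant equations.

Write $\gamma_k=\|g(x^k)\|$ and $t_0=1+1/(3n)$. Since $t_0^n(t_0-1)<1$, we have $t_0<\tau_{n+1}\le\tau_{\rho+1}$. Let $\varphi_a(B)$ be the vector of all monomials of degree at most $a$ in the elements of $B$.

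A *model* is a tuple $(t,V,a,b)$, where $t\in[t_0,2)$ is rational, $V=[v_1,\dots,v_m]$ is a rational $n\times m$ matrix with $1\le m\le n$, and $1\le a\le b$ are integers. The number $t$ is the order that the model is required to deliver. Put $l(k)=1+(k \bmod m)$.

**ALGORITHM 2.1 (one run).** *Given a model, integers $b\le k_0<k_1$, and iterates $x^0,\dots,x^{k_0}$ with their gradients, set*

$$\eta=\gamma_{k_0}^{\,b\,2^{k_1-k_0}},\qquad A_i=\Delta(x^i,\eta)\ \ (a\le i\le b),\qquad \bar A=\Delta(x^{k_0},\eta),$$

*and $S=V$, $Y=\bar AV$. For $k=k_0,\dots,k_1-1$:*

1. *Let $(B^k,c^k)$ minimize*
$$\Phi(B,c)=\|BS-Y\|+\Big\|\varphi_a(B)-\sum_{i=a}^bc_i\varphi_a(A_i)\Big\|^{1/b}$$
*over the compact set given by $B\in\mathbb S^n$, $\|B-\bar A\|\le1/b$, $\|c\|\le b$.*
2. *If $B^k$ is singular, exit with failure. Otherwise set*
$$h_k=\gamma_k^t/b,\qquad \bar x=x^k-(B^k)^{-1}g(x^k)+h_kv_{l(k)}.$$
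3. *If $\|\bar x-x^k\|>\gamma_k^{1/2}$, exit with failure. Otherwise evaluate $g(\bar x)$.*
4. *If $\|g(\bar x)\|>\gamma_k^t$, exit with failure. Otherwise accept $x^{k+1}=\bar x$.*
5. *If $k>k_0$, replace column $l(k-1)$ of $S$ and of $Y$ by, respectively,*
$$\frac{x^k-x^{k+1}}{h_{k-1}}\qquad\text{and}\qquad\frac{g(x^k)-g(x^{k+1})}{h_{k-1}}.$$

The term $h_kv_{l(k)}$ gives the next error a prescribed direction. The iterates themselves then serve as differencing points.

There are countably many models. Fix a list $\mu_1,\mu_2,\dots$, depending only on $n$, in which every model occurs infinitely often and the integer $b$ of $\mu_j$ is at most $j$. The last condition can be met by inserting models with $b=1$.

**ALGORITHM 2.2 (model correction).** *Given $x^0$, repeat the following, where $x^k$ is the latest iterate. Stop as soon as an iterate has zero gradient.*

1. *Set $j=\lfloor k^{1/3}\rfloor$, and call $j$ the current stage.*
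2. *If $j=0$, or all of the indices $1,\dots,j$ have been deleted, set $x^{k+1}=x^k-\Delta(x^k,\gamma_k)^{-1}g(x^k)$.*
3. *Otherwise choose an undeleted $i\le j$ for which $\mu_i$ has the largest $t$. Run Algorithm 2.1 with $\mu_i$, $k_0=k$ and $k_1=(j+1)^3$. If the run fails, delete the index $i$, but keep the iterates that were accepted.*

Let $\beta=\|(H^*)^{-1}\|$ and $L=\|H^*\|+1/(2\beta)$. Choose a closed ball $U\subset D$ about $x^*$ whose radius $r>0$ satisfies $\alpha\beta r\le1$. For $x\in U$,

$$\|g(x)-H^*(x-x^*)\|\le\frac\alpha2\|x-x^*\|^2,\qquad \frac{\|x-x^*\|}{2\beta}\le\|g(x)\|\le L\|x-x^*\|.\tag{2.2}$$

If also $\|B-H^*\|\le1/(2\beta)$, then $\|B^{-1}\|\le2\beta$ and

$$\|x-B^{-1}g(x)-x^*\|\le2\beta\Big(\|B-H^*\|+\frac\alpha2\|x-x^*\|\Big)\|x-x^*\|.\tag{2.3}$$

We first show that wrong models cannot destroy convergence.

**LEMMA 2.1.** *There is an $\epsilon>0$, depending only on $n,\alpha,\beta,L,r$, such that if $\|x^0-x^*\|\le\epsilon$, then Algorithm 2.2 is well defined, evaluates $g$ only in $U$, and satisfies*

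$$\gamma_{k+1}\le\gamma_k^{t_0}<1,\qquad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.$$

*Proof.* Choose $0<\bar\gamma<1$ with $2\beta\bar\gamma+\bar\gamma^{1/2}\le r$ and $2\beta L\bar\gamma^{t_0-1}\le1/2$. Let $x\in U$ and $0<\gamma=\|g(x)\|\le\bar\gamma$. By (2.2), every point within $\gamma^{1/2}$ of $x$ lies in $U$.

By (1.2), (2.1) and (2.2), $\|\Delta(x,\gamma)-H^*\|=O(\gamma)$. For small $\gamma$, step 2 of Algorithm 2.2 therefore has length at most $2\beta\gamma$, and by (2.3) it gives a gradient of norm $O(\gamma^2)$. Decrease $\bar\gamma$ so that these quantities are at most $\gamma^{1/2}$ and $\gamma^{t_0}$. Accepted steps of Algorithm 2.1 obey the same bounds by construction. Its differencing points lie in $U$ because $\eta\le\gamma_{k_0}\le\gamma_i$ for $i\le k_0$.

With $\epsilon=\min\{r,\bar\gamma/L\}$, induction now gives the first inequality, and

$$\|x^{k+1}-x^*\|\le2\beta\gamma_k^{t_0}\le2\beta L\bar\gamma^{t_0-1}\|x^k-x^*\|$$

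gives the second. Only finitely many runs can fail at any $k$, so a next iterate is always produced unless $x^k=x^*$. ∎

For the rest of this section, fix an infinite sequence generated as in Lemma 2.1, and let $m=\rho$. The next lemma identifies a good model. It may depend on the sequence, since the list contains all models.

**LEMMA 2.2.** *There are a rational $V\in R^{n\times m}$ with nonzero columns, integers $1\le a\le b$ with $b\ge2L\max_l\|v_l\|$, and constants $C,\delta>0$ with the following properties.*

(i) *$\varphi_a(H^*)=\sum_{i=a}^bc_i^*\varphi_a(H(x^i))$ for some $c^*$ with $\|c^*\|\le b$.*

(ii) *If $B\in\mathbb S^n$, $\|B-H^*\|\le2/b$ and $\|S-V\|\le\delta$, then for every $c$,*

$$\|B-H^*\|\le C\|(B-H^*)S\|+C\Big\|\varphi_a(B)-\sum_{i=a}^bc_i\varphi_a(H(x^i))\Big\|^{1/b}.$$

*Proof.* Inequality (1.4) persists, with $2K$ in place of $K$, if $V$ is changed by at most $1/(2K)$. We may thus take $V$ rational with nonzero columns, and assume that (1.4) holds with $V$ replaced by any $S$ with $\|S-V\|\le\delta$.

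By summing squares, write $\mathcal V$ as the zero set of one polynomial $P$. Choose $a\ge\max\{1,\deg P\}$ such that $H(x^i)\in\mathcal V$ for all $i\ge a$. The span of the vectors $\varphi_a(H(x^i))$, $i\ge a$, is finite-dimensional and hence closed. It contains their limit $\varphi_a(H^*)$, which is therefore a finite combination of them. This proves (i) for all large $b$.

The Łojasiewicz inequality [1, Corollary 2.6.7] states that, on a closed ball, $\operatorname{dist}(B,\mathcal V)^{b_0}\le C_0|P(B)|$ for some positive integer $b_0$ and constant $C_0$. Apply it on $\|B-H^*\|\le1$. The distance is at most one there, so $b_0$ may be replaced by any $b\ge b_0$.

Take $b\ge\max\{2,b_0\}$, let $B$ be as in (ii), and put $d=\|\varphi_a(B)-\sum_ic_i\varphi_a(H(x^i))\|$. We have $P=w^T\varphi_a$ for a fixed vector $w$, and $P(H(x^i))=0$ for $i\ge a$. Hence $|P(B)|\le\|w\|d$. A point $B'\in\mathcal V$ nearest to $B$ thus satisfies

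$$\|B-B'\|\le(C_0\|w\|d)^{1/b},\qquad\|B'-H^*\|\le4/b.$$

For large $b$, (1.4) applies to $B'$ and gives

$$\|B-H^*\|\le K\|(B-H^*)S\|+(1+K\|S\|)\|B-B'\|.$$

This proves (ii). Any sufficiently large $b$ meets all the requirements. ∎

**LEMMA 2.3.** *Let $V,a,b$ be as in Lemma 2.2, and let $t\in[t_0,\tau_{m+1})$ be rational. There is a $\bar k$ such that no run of the model $(t,V,a,b)$ made by Algorithm 2.2 with $k_0\ge\bar k$ fails.*

*Proof.* Below, $C$ denotes constants independent of $k_0,k_1,k$. We take $\bar k$ so large that $\gamma_{\bar k}$ is small relative to these constants. Since $t<\tau_{m+1}$,

$$\omega=1+t^{-m}-t>0.$$

Fix $\sigma>0$ with $2\sigma\le\min_l\|v_l\|$ and $2\sigma\sqrt m\le\delta$. We show by induction on $k$ that step $k$ is accepted and

$$\|x^{k+1}-x^*-h_kv_{l(k)}\|\le\sigma h_k.\tag{2.4}$$

Assume this for all steps $i$ with $k_0\le i<k$. Then $\|x^{i+1}-x^*\|\ge\sigma h_i$, so (2.2) and the acceptance test give

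$$\gamma_i^t/C\le\gamma_{i+1}\le\gamma_i^t=bh_i.\tag{2.5}$$

In particular $\gamma_{i+1}\ge\gamma_i^2$, because $t<2$. With $k'=\max\{k-m,k_0\}$, it follows that

$$\eta^{1/b}\le\gamma_k\le\gamma_{k'}\le C\gamma_k^{\,t^{-m}}.\tag{2.6}$$

Consider corresponding columns $s,y$ of $S,Y$ at the start of step $k$. If they have never been replaced, then $k\le k_0+m$, so $k'=k_0$. In this case $s$ is the corresponding column of $V$, and $\|y-H^*s\|\le C\gamma_{k'}$ because $\|\bar A-H^*\|\le C\gamma_{k_0}$.

Otherwise they were last replaced at a step $i$ with $k'\le i<k$ and $i>k_0$. By (2.2), (2.4) and (2.5),

$$\|s-v_{l(i-1)}\|\le\sigma+\frac{2\beta\gamma_{i+1}}{h_{i-1}}\le\sigma+2\beta b\gamma_i^{t-1}\le2\sigma,$$

$$\|y-H^*s\|\le\frac{C\gamma_i^2}{h_{i-1}}\le C\gamma_{k'}.$$

Combining the two cases, we obtain

$$\|S-V\|\le\delta,\qquad\|Y-H^*S\|\le C\gamma_{k'}.\tag{2.7}$$

Since $\|\bar A-H^*\|\le1/b$ for large $\bar k$, the pair $(H^*,c^*)$ is feasible in step 1, and $\|B^k-H^*\|\le2/b$. By (2.1), every feasible $c$ satisfies

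$$\Big\|\sum_{i=a}^bc_i\big(\varphi_a(A_i)-\varphi_a(H(x^i))\big)\Big\|\le C\eta.$$

Thus (2.6) and (2.7) give $\Phi(B^k,c^k)\le\Phi(H^*,c^*)\le C\gamma_{k'}$. By Lemma 2.2(ii) and the subadditivity of $u\mapsto u^{1/b}$,

$$\|B^k-H^*\|\le C\big(\Phi(B^k,c^k)+\|Y-H^*S\|+\eta^{1/b}\big)\le C\gamma_{k'}.$$

Hence $B^k$ is nonsingular, and (2.3) and (2.6) give

$$\|\bar x-x^*-h_kv_{l(k)}\|\le C\gamma_k\gamma_{k'}\le C\gamma_k^\omega h_k\le\sigma h_k.$$

It follows that $\|\bar x-x^k\|\le C\gamma_k\le\gamma_k^{1/2}$ and $\|g(\bar x)\|\le2L\|v_{l(k)}\|h_k\le\gamma_k^t$. The step is accepted and (2.4) holds. ∎

## 3. Local convergence results for the model correction method.

**THEOREM 3.1.** *Assume (1.2) and (1.3), and let $\rho$ be the index of $f$ at $x^*$. There is an $\epsilon>0$ such that, if $\|x^0-x^*\|\le\epsilon$, Algorithm 2.2 either stops at $x^*$ or converges to it q-linearly. In the latter case, for every $1<t<\tau_{\rho+1}$,*

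$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|^t\quad\text{for all large }k.\tag{3.1}$$

*Thus the q-order is at least $\tau_{\rho+1}$. In particular, the convergence is q-superlinear and $\max\{\rho,2\}$-step q-quadratic.*

*Proof.* Lemma 2.1 gives the first assertion. Choose a rational $t'$ with $\max\{t,t_0\}<t'<\tau_{\rho+1}$, and take the model and the number $\bar k$ given by Lemma 2.3 for $t'$. This model occurs as $\mu_i$ for some $i\ge\bar k$. The index $i$ is used only in runs with $k_0\ge i^3\ge\bar k$, so it is never deleted.

From stage $i$ on, step 2 of Algorithm 2.2 is therefore never used, and every model chosen has exponent at least $t'$. The acceptance test gives $\gamma_{k+1}\le\gamma_k^{t'}$. By (2.2),

$$\|x^{k+1}-x^*\|\le2\beta L^{t'}\|x^k-x^*\|^{t'},$$

which implies (3.1). The last assertion holds because $\tau_2^2>2$ and, for $\rho\ge2$, $\tau_{\rho+1}^\rho=1/(\tau_{\rho+1}-1)>2$. ∎

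**THEOREM 3.2.** *Under the hypotheses of Theorem 3.1, suppose that the algorithm does not stop. Then $x^k$ is obtained with $k+O(k^{2/3})$ gradient evaluations in all. If $z^i$ is the latest iterate after $i$ evaluations, then for every $1<t<\tau_{\rho+1}$,*

$$\|z^i-x^*\|\le\exp(-t^i)\quad\text{for all large }i.$$

*Thus the r-order per evaluation is at least $\tau_{\rho+1}$. It is at least $\tau_{p+1}$ whenever the Hessian admits a symmetrically consistent partition into $p$ groups.*

*Proof.* Each run either deletes an index or completes a stage, so stages $1,\dots,j$ contain at most $2j$ runs. Besides one evaluation per accepted iterate, each run uses at most $n(j+1)$ evaluations for differences and one for a rejected point. Step 2 of Algorithm 2.2 occurs finitely often, by the preceding proof. With $j=\lfloor k^{1/3}\rfloor$, the total is at most

$$k+2j\big(n(j+1)+1\big)+O(1)=k+O(k^{2/3}).$$

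Hence $z^i=x^k$ with $k\ge i-O(i^{2/3})$. For $t<t'<\tau_{\rho+1}$, (3.1) gives $-\ln\|x^k-x^*\|\ge c\,(t')^k$ for some $c>0$ and all large $k$. This exceeds $t^i$ for large $i$. The last statement follows from (1.6). ∎

We now compare orders per evaluation, whose logarithms are the efficiency indices. Put $\tau=\tau_{p+1}$, so that $\tau^p(\tau-1)=1$. Then

$$(\tau^2)^{p-1}(\tau^2-1)=\tau^{p-2}(\tau+1)>1,\qquad \tau^{p+s}=\tau^p+\sum_{i=0}^{s-1}\tau^i>s+1.$$

Therefore $\tau_{p+1}$ exceeds both $\tau_p^{1/2}$ and $(s+1)^{1/(p+s)}$ for all $p,s\ge1$. Table 1 lists some values. Only the last row is obtained without knowing the partition, and it increases further when $\rho<p$.

TABLE 1. Guaranteed order per gradient evaluation.

| $p$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| CMEC | 1.414 | 1.211 | 1.151 | 1.120 | 1.101 |
| Shamanskii, best $s$ | 1.442 | 1.260 | 1.196 | 1.161 | 1.139 |
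| Algorithm 2.2 | 1.618 | 1.380 | 1.285 | 1.232 | 1.197 |

## 4. Optimality of the order.

Auxiliary symbols from Sections 2 and 3 are reused here with new meanings.

A *method* receives $f$, $g$ and the exact Hessian at $y^0=x^0$. For $k=1,2,\dots$ it chooses an approximation $z^k$ and a point $y^k$, and then receives $f(y^k)$ and $g(y^k)$. Its choices are arbitrary Borel functions of $x^0$, the data already received, and an independent random seed. Thus $z^k$ is based on evaluations at $k$ points.

**THEOREM 4.1.** *For every $m\ge1$ there are an $n$ and a probability distribution on strongly convex functions $f:R^n\to R$, with Lipschitz Hessians and index at most $m$, having the following property. For every method, for almost every $f$, Lebesgue almost every $x^0$ and almost every seed, there is a finite $C$ such that*

$$\|z^k-x^*\|\ge\exp(-C\tau_{m+1}^k)\quad\text{for all }k\ge1.\tag{4.1}$$

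*If $m\ne2$, the Hessians have a common sparsity pattern with a symmetrically consistent partition into $m$ groups.*

The method may depend on the distribution, and hence on the pattern. Theorems 3.2 and 4.1 together show that the best local r-order per evaluation that can be guaranteed for all problems with $\rho\le m$ is exactly $\tau_{m+1}$. For all problems with $p$ groups, $p\ne2$, it is exactly $\tau_{p+1}$.

Perturbations that are invisible to past evaluations, and Gaussian distributions on problems, are standard tools of information-based complexity [16, 20]. The difficulty here is symmetry. The invisible perturbation that we use changes the gradient in only one direction, and the method can influence that direction. We couple many blocks so that the method cannot benefit from this in all of them at once.

**LEMMA 4.2.** *For every $m\ge1$ there are integers $1\le s\le N$, a number $\kappa>0$, a positive definite $A\in\mathbb S^n$, and $N$ disjoint blocks of $m$ coordinates with the following properties. Let $P_a\in R^{m\times n}$ select block $a$, and put $G_{ba}=P_bA^{-1}P_a^T$.*

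(i) *$\|G_{ba}u\|\ge\kappa$ for all $a,b$ and all unit vectors $u$.*

(ii) *For every set $I$ of $s$ block indices, and all unit vectors $u_a$ $(a\in I)$ and $w_b$ $(1\le b\le N)$, at least $s$ indices $b$ satisfy $\max_{a\in I}|w_b^TG_{ba}u_a|\ge\kappa$.*

(iii) *If $m\ne2$, the pattern formed by the nonzeros of $A$ and the $N$ full diagonal blocks has a symmetrically consistent partition into $m$ groups.*

*Proof.* For $m=1$ take $n=N=s=\kappa=A=1$. For $m\ge2$ put $s=2m-1$ and $N=3s$.

Fix disjoint sets $I,J$ of $s$ block indices. For given unit vectors, the equations

$$w_b^TG_{ba}u_a=0,\qquad a\in I,\ b\in J,\tag{4.2}$$

are $s^2$ independent linear conditions on a block matrix $G\in\mathbb S^{Nm}$. The unit vectors range over a manifold of dimension $2s(m-1)<s^2$. The solutions $(u,w,G)$ thus form a manifold of dimension less than $\dim\mathbb S^{Nm}$, and its projection on $\mathbb S^{Nm}$ has measure zero.

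Choose a positive definite $G$ that has all its blocks nonsingular and avoids these null sets for all $I,J$. By compactness, there is a $\kappa>0$ such that (i) holds and one of the expressions in (4.2) always has modulus at least $\kappa$. If (ii) failed, at least $s$ of the $2s$ indices outside $I$ would violate its inequality. Taking $J$ among them gives a contradiction. For $m=2$, set $A=G^{-1}$.

For $m\ge3$ we realize $F=G^{-1}$ as a Schur complement of a sparse matrix. Label the coordinates of each block $1,\dots,m$. Join each pair of coordinates $\xi,\xi'$ in different blocks by its own path of new coordinates. If the ends have labels $i,i'$, give the interior vertices the labels

$$i+1,\ i+2,\ \dots,\ 2m-1,\ 2m,\ 2m-1,\ \dots,\ i'+2,\ i'+1.$$

On a path with $d$ interior vertices, place the matrix $\operatorname{tridiag}(-1,2,-1)$ of order $d$. Its inverse has $(1,d)$ element $1/(d+1)$. Couple $\xi$ to the first vertex with coefficient $1$, and $\xi'$ to the last with coefficient $-(d+1)F_{\xi\xi'}$. Let $T$ be the direct sum of the path matrices, let $Z$ contain the couplings, and set

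$$A=\begin{bmatrix}F+ZT^{-1}Z^T&Z\\ Z^T&T\end{bmatrix}.$$

Then $A$ is positive definite, the leading block of $A^{-1}$ is $G$, and $A_{\xi\xi'}=0$ for coordinates in different blocks.

Group the coordinates by their labels modulo $m$. There are three kinds of elements to check.

* Adjacent coordinates lie in different groups, so the diagonal elements satisfy the consistency condition.
* Every path edge has an endpoint that is an interior vertex with label $c\ne2m$. The three nonzeros in its row lie in the distinct groups $c-1,c,c+1$.
* In the row of a block coordinate with label $i$, only group $i+1$ occurs more than once. An edge within a block, with labels $i,j$, could therefore fail only if $j\equiv i+1$ and $i\equiv j+1 \pmod m$. This is impossible for $m\ge3$. ∎

We next define the random function. Let $\chi$ be smooth on $R^m$, equal to one on $[-1,1]^m$ and zero outside $[-2,2]^m$. For $1\le a\le N$, $j\ge1$ and $\nu\in\mathbb Z^m$ with $\|\nu\|_\infty\le2^j$, let $\pi_{aj\nu}$ be a polynomial of degree at most two on $R^m$. All the coefficients are independent standard normal variables, which we collect in a sequence $\zeta$. Set

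$$f(x)=\tfrac12x^TAx+\theta\sum_{a,j,\nu}j^{-3}8^{-j}(\chi\pi_{aj\nu})(2^jP_ax-\nu).\tag{4.3}$$

Write $|\pi|$ for the Euclidean norm of the coefficients of $\pi$. Let $\Omega_K$ be the event that $|\pi_{aj\nu}|\le Kj$ for all $a,j,\nu$. There are $O(2^{jm})$ polynomials at level $j$, so the Gaussian tail bound gives $\Pr(\Omega_K)\to1$ as $K\to\infty$.

For each $a,j$, a point lies in the supports of at most $5^m$ terms. On $\Omega_K$, the perturbation in (4.3) and its derivatives up to order three therefore converge uniformly and are $O(\theta K)$. In particular, $f$ is almost surely defined and has a Lipschitz Hessian.

Fix $K\ge1$ with $\Pr(\Omega_K)>0$. Then fix $\theta>0$ so small that the following hold on $\Omega_{2K}$.

* **(F1)** $f$ is strongly convex, and each average $J$ of its Hessian over a segment satisfies $\|J^{-1}-A^{-1}\|\le\kappa/2$.
* **(F2)** The minimizer $x^*$ lies in $(-1,1)^n$.
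* **(F3)** Changing one polynomial of level $j$, while staying in $\Omega_{2K}$, moves $x^*$ by less than $2^{-j}$.

For (F2), note that $g(0)=O(\theta K)$. For (F3), note that the gradient changes by $O(\theta K4^{-j})$.

The distribution in Theorem 4.1 is the law of $f$ conditioned on $\Omega_K$. Since $H(x)-A$ is supported on the diagonal blocks, (1.5) with $V=\sum_aP_a^T$ gives $\rho\le m$. Lemma 4.2(iii) gives the assertion about the pattern. To prove (4.1), we work with the unconditioned Gaussian law.

Fix a method, $x^0$ and the seed, and put $y^i=z^i=x^0$ for $i\le0$. For $k\ge0$ and each $a$, choose an affine function $\ell_{ka}$ on $R^m$, with unit gradient $u_{ka}$, that vanishes at the $m$ points $P_ay^i$, $k-m<i\le k$. Make the choice a Borel function of these points, and take $\ell_{0a}(w)=e_1^T(w-P_ax^0)$. For $R\ge1$ define

$$\lambda_k=1\ \ (k\le0),\qquad\lambda_{k+1}=\lambda_k+\lambda_{k-m}+k+1\ \ (k\ge0),\qquad r_k=e^{-R\lambda_k}.$$

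Let $E_k\subset\Omega_K$ be the event on which

1. $\|z^k-x^*\|\ge r_k$;
2. $\|P_b(y^k-x^*)\|\ge r_k$ for every $b$;
3. $|\ell_{kb}(P_bx^*)|\ge r_k$ for at least $s$ indices $b$.

**LEMMA 4.3.** *There is a constant $C$, independent of $k$, $R$, the method, $x^0$ and the seed, such that for all $k\ge0$,*

$$\Pr\big((E_0\cap\dots\cap E_k)\setminus E_{k+1}\big)\le C(R\lambda_k)^3e^{-R(k+1)}.$$

*Proof.* Let $\Pr'$ denote probability conditional on the data at $y^0,\dots,y^k$. These data determine $y^{k+1}$, $z^{k+1}$ and all $\ell_{ka}$, $\ell_{k+1,b}$.

Up to a known constant, each datum is the inner product of $\zeta$ with a square-summable vector determined by the earlier data. Condition on these inner products one at a time. It follows that $\zeta$ is Gaussian under $\Pr'$, with mean in the span of those vectors and covariance the orthogonal projector on their complement. We will use the following consequence.

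**(G)** If a unit vector $e$ is orthogonal to all those vectors, then under $\Pr'$ the variable $\xi=\langle\zeta,e\rangle$ is standard normal and independent of $\zeta-\xi e$.

*Step 1: reduction to one affine function.* Form the following list of at most $3N^2$ pairs $(a,\Lambda)$. For all $a,b$, with $w=G_{ba}u_{ka}/\|G_{ba}u_{ka}\|$, include

$$\Lambda(x)=w^TP_b(x-y^{k+1})\qquad\text{and}\qquad\Lambda(x)=w^TP_b(x-z^{k+1}).$$

Also include $\Lambda(x)=\ell_{k+1,b}(P_bx)$ whenever $|u_{k+1,b}^TG_{ba}u_{ka}|\ge\kappa$. By Lemma 4.2(i), every listed $\Lambda$ has a unit gradient satisfying

$$|\nabla\Lambda^TA^{-1}P_a^Tu_{ka}|\ge\kappa.\tag{4.4}$$

Suppose that $E_k$ holds and $E_{k+1}$ fails. Let $I$ consist of $s$ indices given by condition 3 of $E_k$. Then some listed pair satisfies

$$|\ell_{ka}(P_ax^*)|\ge r_k,\qquad|\Lambda(x^*)|<r_{k+1}.\tag{4.5}$$

Indeed, if condition 1 or 2 of $E_{k+1}$ fails, any $a\in I$ will do. If condition 3 fails, apply Lemma 4.2(ii) with $u_a=u_{ka}$ and $w_b=u_{k+1,b}$. One of the resulting $s$ indices must have $|\ell_{k+1,b}(P_bx^*)|<r_{k+1}$. It therefore suffices to treat one pair $(a,\Lambda)$. Write $u=u_{ka}$.

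*Step 2: an invisible perturbation.* Let $j$ be the least integer with $4\sqrt m\,2^{-j}<r_{k-m}$. Then

$$1\le j\le CR\lambda_k,\qquad2^{-j}\ge r_{k-m}/(8\sqrt m).\tag{4.6}$$

Divide $[-1,1)^n$ into half-open dyadic cubes of side $2^{-j}$. Call such a cube $Q$ admissible if it contains a point $x$ with $\|P_a(y^i-x)\|\ge r_{k-m}$ for all $i\le k-m$. Admissibility is determined by the data. On $E_0\cap\dots\cap E_k$, the minimizer lies in an admissible cube.

Fix an admissible $Q$, and write $P_aQ=2^{-j}(\nu+[0,1)^m)$. The cube $W=2^{-j}(\nu+[-2,2]^m)$ has diameter less than $r_{k-m}$. It thus contains no $P_ay^i$ with $i\le k-m$. In particular it does not contain $P_ax^0=P_ay^{-m}$. Define

$$\hat\ell(v)=\begin{cases}2^j\ell_{ka}(2^{-j}(\nu+v))&\text{if }\ell_{ka}\text{ has a zero in }W,\\ u^Tv+2\sqrt m&\text{otherwise.}\end{cases}$$

In both cases $\hat\ell(v)=u^Tv+c$ with $|c|\le2\sqrt m$, so the polynomial $\hat\ell^2$ satisfies $0<|\hat\ell^2|\le C$. Put

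$$\hat\pi=\hat\ell^2/|\hat\ell^2|,\qquad\psi(x)=\theta j^{-3}8^{-j}(\chi\hat\pi)(2^jP_ax-\nu).$$

Every point $P_ay^i$, $i\le k$, that lies in $W$ is a zero of $\ell_{ka}$. Hence $\psi$ and $\nabla\psi$ vanish at $y^0,\dots,y^k$. Also, $\psi$ vanishes near $x^0$. So (G) applies to the unit vector $e$ that has the coefficients of $\hat\pi$ in position $(a,j,\nu)$ and zeros elsewhere.

Let $x\in Q$ satisfy $|\ell_{ka}(P_ax)|\ge r_k$. Then

$$2^{-j}|\hat\ell(2^jP_ax-\nu)|\ge\min\{r_k,2^{-j}\}\ge r_k/(8\sqrt m).$$

Since $\chi=1$ on $[-1,1]^m$, differentiation and (4.6) give

$$\nabla\psi(x)=\mu(x)P_a^Tu,\qquad|\mu(x)|\ge\frac{r_kr_{k-m}}{Cj^3}.\tag{4.7}$$

*Step 3: the probability estimate.* Let $X_Q$ be the event that $\Omega_K$ holds, $x^*\in Q$, and (4.5) holds. Fix $\zeta-\xi e$, so that $f=f_0+\xi\psi$. Denote the minimizer by $x(\xi)$ whenever $\zeta\in\Omega_{2K}$. Let $\Xi$ be the set of $\xi$ for which $X_Q$ holds.

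If $\xi,\xi'\in\Xi$, the gradient of $f_0+\xi'\psi$ at $x(\xi)$ is $(\xi'-\xi)\nabla\psi(x(\xi))$. Therefore

$$x(\xi)-x(\xi')=(\xi'-\xi)\,\mu(x(\xi))\,J^{-1}P_a^Tu,$$

where $J$ is an average of the Hessian of that function. By (F1), (4.4) and (4.5),

$$2r_{k+1}\ge|\Lambda(x(\xi))-\Lambda(x(\xi'))|\ge\frac\kappa2\,|\xi'-\xi|\,|\mu(x(\xi))|.$$

By (4.7), the diameter of $\Xi$, and hence its standard normal probability, is at most

$$d=\frac{Cj^3r_{k+1}}{r_kr_{k-m}}=Cj^3e^{-R(k+1)}.$$

Let $3Q$ be the union of $Q$ and its neighboring dyadic cubes. If $\Xi$ is nonempty, every $|\xi|\le1$ gives $|\pi_{aj\nu}|\le Kj+1\le2Kj$. Thus $\zeta\in\Omega_{2K}$, and $x(\xi)\in3Q$ by (F3). The event $|\xi|\le1$ has probability above $1/2$. Integrating over $\zeta-\xi e$, we obtain

$$\Pr{}'(X_Q)\le2d\,\Pr{}'(\Omega_{2K},\ x^*\in3Q).$$

A point lies in at most $3^n$ of the sets $3Q$. Summing over admissible cubes and listed pairs gives the bound $6N^23^nd$. Now use (4.6) and average over the data. ∎

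*Proof of Theorem 4.1.* The numbers $\lambda'_k=\lambda_k+k+m+2$, $k\ge-m$, satisfy $\lambda'_{k+1}=\lambda'_k+\lambda'_{k-m}$ for $k\ge0$. Hence $\lambda_k\le C\tau_{m+1}^k$. The sum over $k$ of the bounds in Lemma 4.3 therefore tends to zero as $R\to\infty$.

Now let the seed be random, and let $x^0$ be an independent standard normal vector. Almost surely on $\Omega_K$, the first coordinate of $P_b(x^0-x^*)$ is nonzero for every $b$. Thus $\Pr(\Omega_K\setminus E_0)\to0$ as $R\to\infty$.

Consequently, almost surely on $\Omega_K$, there is an integer $R$ for which all $E_k$ hold. Condition 1 then gives (4.1). The law of $x^0$ has a positive density, so Fubini's theorem completes the proof. ∎

## 5. Some examples.

We assume (1.2) and (1.3) in each example. None of the data describing the structure is given to Algorithm 2.2. In the first two examples, $\mathcal L_M$ is the space of symmetric matrices with a pattern that has a symmetrically consistent partition into $p$ groups, and $V$ is the matrix used for (1.6).

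**Example 5.1 (Sparsity in an unknown basis).** Suppose that $Q^T(H(x)-A)Q\in\mathcal L_M$ for a fixed nonsingular $Q$ and a fixed $A\in\mathbb S^n$. Applying (1.5) to $Q^{-T}\mathcal L_MQ^{-1}$ and $QV$ gives $\rho\le p$. For instance, if $f$ is a quadratic plus a function that is separable in some basis, the order is at least $\tau_2=1.618\ldots$ in every dimension.

**Example 5.2 (Sparse inverse Hessian).** Suppose that $H(x)^{-1}\in\mathcal L_M$ near $x^*$. This is a nonlinear condition on $H$. Take $\mathcal V=\{B\in\mathbb S^n:\operatorname{adj}B\in\mathcal L_M\}$. For $B\in\mathcal V$ near $H^*$, the matrix $E=(H^*)^{-1}-B^{-1}$ lies in $\mathcal L_M$, and

$$\|B-H^*\|\le C\|E\|\le C'\|EV\|=C'\|B^{-1}(B-H^*)(H^*)^{-1}V\|.$$

Thus (1.4) holds with the matrix $(H^*)^{-1}V$, and $\rho\le p$.

**Example 5.3 (Sums of ridge functions).** Let $f$ be a quadratic plus $\sum_{i=1}^N\phi_i(a_i^Tx)$, with twice differentiable $\phi_i$. Suppose that $N\le mn-m(m-1)/2$, where $1\le m\le n$. Then $\rho\le m$ for almost every choice of $a_1,\dots,a_N$.

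To see this, take $V=[e_1,\dots,e_m]$. The matrices $aa^TV$ span $\{EV:E\in\mathbb S^n\}$, which has dimension $mn-m(m-1)/2$. The Gram determinant of $a_1a_1^TV,\dots,a_Na_N^TV$ is therefore a nonzero polynomial in the $a_i$. Wherever it does not vanish, (1.5) applies to the span of the $a_ia_i^T$. With $2n-1$ generic terms, the order is at least $\tau_3=1.465\ldots$. The Hessian is in general full, so the orders based on its pattern tend to one as $n$ grows.

**Example 5.4 (Tadpole structure).** In Examples 5.5 and 5.6 of [12], the Hessian is tridiagonal plus a variable multiple of one fixed matrix, and the optimal partitions have five and six groups. The indicator vectors of the odd and the even indices determine a symmetric tridiagonal matrix by substitution [19]. On the enlarged space, these two vectors leave a kernel of dimension at most one, and a third vector removes it. Hence $\rho\le3$. The order per evaluation is at least $1.380$, against the bounds $1.151$ and $1.134$ given by [12, Theorem 3.2].

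## 6. Concluding remarks.

Under the smoothness and nonsingularity assumptions of [12], the order $\tau_p^{1/2}$ per evaluation can be raised to $\tau_{\rho+1}\ge\tau_{p+1}$. No pattern, partition or initial Hessian approximation is needed, and the estimate per iteration is a q-order.

These results concern the number of evaluations. Step 1 of Algorithm 2.1 is a nonconvex problem, and we have no bound on how soon a good model appears in the list. The very small difference steps also require increasing precision. We therefore make no claim of practical efficiency.

Theorem 4.1 is a worst-case result for a given $\rho$ or $p$, and particular patterns may admit higher orders. For patterns with two groups, our theorems only place the best guaranteed order between $\tau_3$ and $\tau_2$.
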